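# Deep inverse Rosenblatt transport for concentrated densities: a priori error bounds and optimal depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bounds of Cui and Dolgov for the deep inverse Rosenblatt transport (DIRT) take the tensor-train error of each layer as an input. They do not tell how the size of the transport must grow as the target concentrates. We answer this question for analytic potentials in fixed dimension. First, we bound the DIRT error in terms of the bridging densities alone, for any quasi-optimal solver. Next, we consider targets $e^{-\beta\Phi}$ that concentrate on finitely many non-degenerate graphs. Geometric tempering with $L+1$ layers reaches the Hellinger error $\epsilon$ using $\beta^{1/(2L+2)}\log^C(\beta/\epsilon)$ polynomials per variable, and no choice of bridging densities or ranks improves this power of $\beta$. Finally, for every analytic potential, however degenerate, we construct bridging densities for which degrees and ranks are polylogarithmic in $\beta/\epsilon$. The number of layers is then $O(\log(\beta/\epsilon)/\log\log(\beta/\epsilon))$, which is of optimal order for $\epsilon\ge1/\beta$.

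## 1 Introduction

Bayesian inverse problems with informative data, and Gibbs measures at low temperature, lead to unnormalised densities $\pi=e^{-\beta\Phi}$ with a large parameter $\beta$. Their mass lies in a thin neighbourhood of the minimisers of $\Phi$, which may form several curved manifolds.

One way to sample $\pi$ is to approximate $\sqrt\pi$ by a tensor-train (TT) and to invert the Rosenblatt transport of its square. This is the squared inverse Rosenblatt transport (SIRT) of Cui and Dolgov [7], which builds on [11]. A single TT may need ranks that grow as a power of $\beta$. The DIRT of [7] therefore composes $L+1$ such maps, guided by bridging densities $\pi_0,\dots,\pi_L=\pi$. The experiments in [7] suggest that the resulting cost is polylogarithmic in $\beta$.

The main theorems of [7] bound the error of the unnormalised DIRT density $\hat\pi_L$ by

$$
\|\sqrt{\pi_L}-\sqrt{\hat\pi_L}\|\le\sqrt{2\bar z_{L-1}}\,\epsilon_L
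\qquad\text{or}\qquad
\|\sqrt{\pi_L}-\sqrt{\hat\pi_L}\|\le\sum_{j=0}^L\sqrt{2c_{L,j}\bar z_{j-1}}\,\epsilon_j
$$

for the exact and the approximate ratio approach, respectively. Here $c_{L,j}=\sup\pi_L/\pi_j$, the $\bar z_j$ are computed normalising constants, and $\epsilon_j$ is the TT error at layer $j$. The function approximated at that layer depends on all previously computed layers. These bounds certify a transport once it has been built, but leave open whether the $\epsilon_j$ can be made small, and at what size. In this work we remove the hypothesis on the $\epsilon_j$.

### 1.1 Outline and contributions

Section 2 recalls DIRT and introduces the function class used in the proofs. We write $B=\beta/\epsilon$, where $\epsilon$ is the desired Hellinger error, and $n$ for the number of basis polynomials per variable.

In Section 3, we bound the DIRT error by the approximation errors of *ideal* ratio functions, which depend only on the bridging densities (Theorem 1). The bound covers both ratio approaches, and its constants do not involve the dimension.

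In Section 4, we analyse geometric tempering for potentials that are minimised, non-degenerately, on finitely many graphs. Theorems 2 and 3 show that, for $\epsilon\le1/4$,

$$
n=\beta^{1/(2L+2)}\log^CB\ \text{ is sufficient},\qquad n\ge c\,\beta^{1/(2L+2)}/\log^2\beta\ \text{ is necessary}.
$$

The upper bound holds at every depth up to the one at which $n$ becomes polylogarithmic. The lower bound holds for all depths, bridging densities, ranks and TT cores. Tempering is thus optimal up to logarithmic factors.

In Section 5, we drop all assumptions on the minimisers. For every analytic potential and every $\Lambda\in[\log B,B]$, we construct bridging densities for which $L\le C\log B/\log\Lambda$ and $n=\Lambda^C$ suffice (Theorem 4). Section 6 derives an a priori bound on the effective sample size.

Apart from Theorem 1, all results concern a fixed dimension $d$, and the constants and exponents $C$ depend on $d$. We use the uniform reference measure and assume that conditional distribution functions are inverted exactly.

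### 1.2 Related work

- *Layered transports.* The analyses of Cui, Dolgov and Zahm [9, 10] and of Zanger et al. [22] assume that each layer reduces the error by a fixed factor. Cui, Dolgov and Scheichl [8] control the error by the TT error of the last layer. In each case the accuracy of the layers is a hypothesis. Eigel et al. [12] show that compositions of TTs can be more expressive than a single TT.

- *Single transports.* Westermann and Zech [20] give a complete error analysis for one squared polynomial surrogate, with exponential convergence for analytic densities. Zech and Marzouk [23] obtain exponential rates for the triangular map itself. The rates in both works depend on the target, and Theorem 3 with $L=0$ shows that a polynomial surrogate must deteriorate as a power of $\beta$. Rank bounds for Gaussian densities are given in [16]. Methods based on the Laplace approximation are robust in $\beta$ when there is a unique non-degenerate minimiser [18]. We know of no earlier bound for a layered transport that quantifies the gain in $\beta$ due to depth.

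- *Parametrisations.* Section 5 borrows from real algebraic geometry. The induction through discriminants is that of cylindrical decomposition [6]. Covering the complement of a small neighbourhood of a hypersurface by polylogarithmically many analytic charts is an idea of Yomdin and coauthors [4, 21]; see also Binyamini and Novikov [1]. Our derivative bounds are a version of Pila's mild functions [15], and the univariate map is a sum of sinh transformations [14]. DIRT requires a single triangular chart, together with a factorisation into layers, and we construct both.

## 2 Background

### 2.1 Notation

The parameter and reference domains are both $[0,1]^d$, and $\|\cdot\|$ is the $L^2$ norm on this cube. For probability densities, $D_{\rm H}(f,\hat f)=\|\sqrt f-\sqrt{\hat f}\|/\sqrt2$ and $D_{\rm TV}\le\sqrt2D_{\rm H}$.

The Rosenblatt transport $F$ of a smooth positive density $f$ has the conditional distribution function of $x_i$ given $x_{<i}$ as its $i$-th component. It is the only increasing lower-triangular diffeomorphism of the cube with $\det\nabla F=f$.

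Let $\mathbb P_n$ be the space of polynomials of degree less than $n$ in each variable. Each element of $\mathbb P_n$ is a TT with ranks at most $n^{\lfloor d/2\rfloor}$. We use the following classical facts [2, 19].

- Markov's inequality: a polynomial $p$ of degree $N$ satisfies $\|p'\|_\infty\le2N^2\|p\|_\infty/h$ on an interval of length $h$.
- Bernstein's inequality: a trigonometric polynomial $W$ of degree $N$ satisfies $\|W'\|_\infty\le N\|W\|_\infty$.
- The orthonormal Legendre polynomials of degree less than $n$ on $[0,1]$ have squares summing to at most $n^2$. Hence $p(t)^2\le n^2\int_0^1p^2$ if $\deg p<n$.
- If a function is holomorphic and bounded by $M$ in the Bernstein ellipse with parameter $e^\eta$, its Chebyshev truncation of degree $N$ has error at most $2Me^{-\eta N}/(e^\eta-1)$.

The positive constants $c,C$ may change from line to line. They never depend on $\beta$, $\epsilon$, $L$ or $\Lambda$.

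### 2.2 Deep inverse Rosenblatt transport

Let $\pi_0,\dots,\pi_L$ be smooth and positive, with integrals $z_k$, normalised densities $f_k=\pi_k/z_k$ and Rosenblatt transports $F_k$. Put $\pi_{-1}=f_{-1}=\hat f_{-1}=1$ and $F_{-1}=\bar T_{-1}=\mathrm{id}$. Layer $k$ computes a TT approximation $g_k$ to one of the functions

$$
q_k=\Big(\frac{\pi_k}{\hat f_{k-1}}\Big)^{1/2}\circ\bar T_{k-1}\quad\text{(exact ratio)},\qquad
q_k=\Big(\frac{\pi_k}{\pi_{k-1}}\Big)^{1/2}\circ\bar T_{k-1}\quad\text{(approximate ratio)}.
$$

Given $\gamma_k>0$, let $\hat T_k$ be the inverse Rosenblatt transport of the density proportional to $\gamma_k+g_k^2$, and set $\bar T_k=\bar T_{k-1}\circ\hat T_k$. The pushforward of the uniform measure under $\bar T_k$ has the density

$$
\hat f_k\ \propto\ \hat f_{k-1}\cdot(\gamma_k+g_k^2)\circ\bar T_{k-1}^{-1},
$$

and $\hat F_k=\bar T_k^{-1}$ is the Rosenblatt transport of $\hat f_k$.

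We ask the solver only to be competitive with the best approximation.

**Assumption 1.** There are $K\ge1$, $\tau\in[0,1]$ and a class $\mathcal A$ of smooth functions, closed under scaling, such that the functions $g_k$ are smooth and

$$
\|g_k-q_k\|^2+\gamma_k\le\Big(K\inf_{p\in\mathcal A}\|p-q_k\|+\tau\|q_k\|\Big)^2,\qquad k=0,\dots,L.
$$

The tolerance $\tau$ accounts for rank truncation and for $\gamma_k$. We call a DIRT *$(n,\tau)$-accurate* if Assumption 1 holds with $\mathcal A=\mathbb P_n$ and $K\le\log B$.

**Remark 1.** Assumption 1 can be met using point evaluations, by the standard argument for discrete least squares [5]. Let $\psi$ be the vector of orthonormal Legendre polynomials spanning $\mathbb P_n$, so that $|\psi|^2\le n^{2d}$. Let $e$ be the residual of the orthogonal projection of $q_k$, and draw $N$ independent uniform points $u_i$. The empirical Gram matrix $\mathsf G$ and the vector $b=N^{-1}\sum_i\psi(u_i)e(u_i)$ satisfy

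$$
\mathbb E\|\mathsf G-\mathsf I\|_F^2\le n^{4d}/N,\qquad\mathbb E|b|^2\le n^{2d}\|e\|^2/N.
$$

With probability at least $1-8n^{4d}/N$, we therefore have $\|\mathsf G^{-1}\|\le2$ and $|b|\le\|e\|/2$. The least squares fit differs from the projection by $|\mathsf G^{-1}b|\le\|e\|$. So Assumption 1 holds with $K=\sqrt2$ for any $0<\gamma_k\le\tau^2\|q_k\|^2$. For all layers together, $O((L+1)^2n^{4d}/\eta)$ evaluations give failure probability at most $\eta$. We do not claim that TT-cross always satisfies Assumption 1.

### 2.3 Mild functions

Fix a parameter $\Lambda\ge2$. A smooth function $h$, possibly complex-valued, is *mild at $x$* if

$$
|\partial^\alpha h(x)|\le\big(\Lambda(1+|\alpha|)\big)^{C(1+|\alpha|)}\quad\text{for all multi-indices }\alpha.
$$

It is mild on a set if one exponent $C$ serves for all points of the set. In each statement below, the exponents in the conclusion depend only on $d$ and on the exponents in the hypotheses.

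We fix a non-decreasing Gevrey function $\kappa:\mathbb R\to[0,1]$ with $\kappa=0$ on $(-\infty,0]$ and $\kappa=1$ on $[1,\infty)$. It is mild on $\mathbb R$.

**Lemma 1.**

1. A function $h$ is mild at $x$ if and only if there is $C$ with the following property. For every integer $s\ge\Lambda^C$, some holomorphic function with the same Taylor polynomial of order $s$ at $x$ is bounded by $s^C$ on the polydisc of radius $s^{-C}$ about $x$.
2. Mildness is preserved by sums of $\Lambda^C$ terms, products of two factors, derivatives, real parts and compositions. It is also preserved by integration in $x_i$ over $[0,1]$ or $[0,x_i]$, if it holds along that segment.
3. If $h$ is mild at $x$, so is $e^{h-h(x)}$. If moreover $|h(x)|\ge\Lambda^{-C}$, then $1/h$, $\log|h|$, $|h|$ and $|h|^{1/2}$ are mild at $x$.
4. If a map $H$ is mild at $x$, with $|x|\le\Lambda^C$ and $|\det\nabla H(x)|\ge\Lambda^{-C}$, then its local inverse is mild at $H(x)$.

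*Proof.* If $h$ is mild, its Taylor polynomial of order $s\ge\Lambda$ has coefficients at most $(2s^2)^{C(1+|\alpha|)}$, and so has the property in part 1. For the converse, apply Cauchy's estimates with $s=\max(\lceil\Lambda^C\rceil,|\alpha|)$.

Sums, derivatives, real parts and integrals are covered by the definition. For the other operations, the Taylor polynomial of order $s$ of the result depends only on those of the data. By part 1, we may thus take the data to be holomorphic and bounded by $s^C$ on a polydisc of radius $s^{-C}$. Their first and second derivatives are then bounded by $s^{C'}$ on half of this polydisc. Shrinking the radius by a further power of $s$ makes their increments smaller than any prescribed negative power of $s$. This settles products, compositions, exponentials, reciprocals and logarithms. The moduli follow from $|h|^a=\exp(a\log|h|)$.

In part 4, Cramer's rule gives $\|\nabla H(x)^{-1}\|\le s^{C'}$. The contraction proof of the inverse function theorem then yields a holomorphic inverse on a polydisc of radius $s^{-C''}$. ∎

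**Lemma 2.** If $h$ is real and mild on the cube, there is $p\in\mathbb P_n$ with $n\le\Lambda^C$ and $\|h-p\|_\infty\le e^{-\Lambda^2}$.

*Proof.* The substitution $x_i=(1+\cos\theta_i)/2$ gives a mild periodic function. Integrate by parts $s=\lceil\Lambda^2\rceil+d+1$ times. This bounds the Chebyshev coefficient with index $j\ne0$ by $\Lambda^{Cs}|j|_\infty^{-s}$. The coefficients with $|j|_\infty\ge n$ sum to at most $C\Lambda^{Cs}n^{d-s}$. Since $s-d\ge s/(d+1)$, this is below $e^{-\Lambda^2}$ when $n$ is a large enough power of $\Lambda$. ∎

## 3 A priori DIRT error

If all earlier layers were exact, both ratio approaches would approximate a multiple of the *ideal ratio function*

$$
q_k^\star=\Big(\frac{f_k}{f_{k-1}}\Big)^{1/2}\circ F_{k-1}^{-1}.
$$

We cannot compare $q_k$ with $q_k^\star$ through the inverse maps, since these are unstable between separated modes (see [20, Section 2.5]). The forward maps, in contrast, are always stable.

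**Lemma 3.** Let $f,\hat f$ be positive probability densities with Rosenblatt transports $F,\hat F$. Each pair of components satisfies

$$
\big\|(F^{(i)}-\hat F^{(i)})\sqrt f\big\|\le2\big\|\sqrt f-\sqrt{\hat f}\big\|.
$$

*Proof.* Let $\varphi,\hat\varphi$ be the conditional densities of $x_i$ given $x_{<i}$. By the Cauchy–Schwarz inequality,

$$
|F^{(i)}-\hat F^{(i)}|\le\tfrac12\int|\varphi-\hat\varphi|\,dx_i\le\Big(\int\big(\sqrt\varphi-\sqrt{\hat\varphi}\big)^2dx_i\Big)^{1/2}.
$$

The marginal densities satisfy

$$
\sqrt{f_{<i}}\,\big(\sqrt\varphi-\sqrt{\hat\varphi}\big)=\Big(\sqrt{f_{\le i}}-\sqrt{\hat f_{\le i}}\Big)+\Big(\sqrt{\hat f_{<i}}-\sqrt{f_{<i}}\Big)\sqrt{\hat\varphi}.
$$

Marginalisation does not increase the Hellinger distance, so each term on the right has norm at most $\|\sqrt f-\sqrt{\hat f}\|$. ∎

**Theorem 1 (A priori error).** Let Assumption 1 hold. Suppose that $p_k\in\mathcal A$ and the numbers $\delta_k,M_k$ satisfy

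$$
\|p_k-q_k^\star\|\le\delta_k,\qquad\|p_k\|_\infty\le M_k,\qquad\sum_{i=1}^d\|\partial_ip_k\|_\infty\le M_k,\qquad\sup\frac{f_k}{f_{k-1}}\le M_k^2 .
$$

Then, for either ratio approach,

$$
D_{\rm H}(f_L,\hat f_L)\le\sqrt2\,\sum_{k=0}^L(K\delta_k+\tau)\prod_{j=k+1}^L12KM_j. \tag{1}
$$

*Proof.* Assumption 1 is invariant under scaling, so we may take $\pi_k=f_k$. Put $e_k=\|\sqrt{f_k}-\sqrt{\hat f_k}\|$, with $e_{-1}=0$. The operator $\mathcal Ih=(h\circ\hat F_{k-1})\hat f_{k-1}^{1/2}$ is an isometry of $L^2$. We split

$$
\begin{aligned}
\mathcal Ip_k-\sqrt{f_k}={}&(p_k\circ\hat F_{k-1})\Big(\sqrt{\hat f_{k-1}}-\sqrt{f_{k-1}}\Big)+\big(p_k\circ\hat F_{k-1}-p_k\circ F_{k-1}\big)\sqrt{f_{k-1}}\\
&+\big((p_k-q_k^\star)\circ F_{k-1}\big)\sqrt{f_{k-1}}.
\end{aligned}
$$

The three terms have norms at most $M_ke_{k-1}$, $2M_ke_{k-1}$ (by Lemma 3) and $\delta_k$.

For the exact ratio, $\mathcal Iq_k=\sqrt{f_k}$. For the approximate ratio, $\mathcal Iq_k=(f_k\hat f_{k-1}/f_{k-1})^{1/2}$. In both cases $\|\mathcal Iq_k-\sqrt{f_k}\|\le M_ke_{k-1}$, and so

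$$
\|p_k-q_k\|\le\delta_k+4M_ke_{k-1},\qquad\|q_k\|\le1+M_ke_{k-1}.
$$

As in [7], $q_k\ge0$ implies $\big(q_k-(\gamma_k+g_k^2)^{1/2}\big)^2\le(q_k-g_k)^2+\gamma_k$. Hence $a=\mathcal I(\gamma_k+g_k^2)^{1/2}$ satisfies

$$
\|a-\sqrt{f_k}\|\le K(\delta_k+4M_ke_{k-1})+\tau(1+M_ke_{k-1})+M_ke_{k-1}\le K\delta_k+\tau+6KM_ke_{k-1}.
$$

Since $\hat f_k^{1/2}=a/\|a\|$ and $\|\sqrt{f_k}\|=1$, normalisation at most doubles this error. We obtain $e_k\le2(K\delta_k+\tau)+12KM_ke_{k-1}$, and iteration gives (1). ∎

In the applications below, the products in (1) are bounded by a power of $B$. It therefore suffices to solve each layer to $O(\log B)$ digits.

## 4 DIRT with tempering

Write $x=(y,w)$ with $y\in[0,1]^{d-m}$ and $w\in[0,1]^m$, where $1\le m\le d$. In this section, constants may depend on $\Phi$, and $\Lambda=\log B$.

**Assumption 2.** The function $\Phi$ is real-analytic near the cube and non-negative on it. Its zero set in the cube is the union of finitely many (at least one) graphs $w=\Gamma_j(y)$ of analytic maps $\Gamma_j:[0,1]^{d-m}\to(0,1)^m$. At each $y$, the first components of the $\Gamma_j(y)$ are distinct. The Hessian $\nabla_w^2\Phi$ is positive definite on the zero set.

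The case $m=d$ describes finitely many modes. The case $m<d$ describes underdetermined inverse problems, possibly with several branches of solutions.

### 4.1 Ratio functions

**Lemma 4.** For $b\ge1$, let $z(b)=\int e^{-b\Phi}$, and let $F^b$ be the Rosenblatt transport of $e^{-b\Phi}/z(b)$. Then $c\le b^{m/2}z(b)\le C$. Moreover, there is $c_0>0$ such that $h=b\Phi\circ(F^b)^{-1}$ is mild on $\{h\le c_0\}$, uniformly in $b$.

*Proof.* By compactness, $\Phi$ is comparable to $\min_j|w-\Gamma_j(y)|^2$. Thus $b^{m/2}\int e^{-b\Phi}dw$ lies between two constants for every $y$, which gives the first claim.

Choose $r>0$ so that the tubes $|w-\Gamma_j(y)|_\infty\le2r$ stay in $(0,1)^m$ and, for each $y$, have disjoint ranges of $w_1$. For small $r$, Taylor's formula gives

$$
\Phi(y,\Gamma_j(y)+\zeta)=\zeta^\top\mathsf A_j(y,\zeta)\zeta,
$$

where $\mathsf A_j$ is analytic and uniformly positive definite on the tube. In the coordinates $\xi=\sqrt b\,(w-\Gamma_j(y))$, the function $E=e^{-b\Phi}$ becomes $E_j=\exp(-\xi^\top\mathsf A_j(y,\xi/\sqrt b)\xi)$. On a complex polydisc of small fixed radius about a real point $(y,\xi)$, the quadratic form has real part at least $c|\xi|^2-C$. Cauchy's estimates give

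$$
|\partial^\alpha E_j(y,\xi)|\le C^{1+|\alpha|}\alpha!\,e^{-c|\xi|^2}. \tag{2}
$$

Let $\Theta(\zeta)=\prod_i\kappa(2-\zeta_i^2/r^2)$, and split

$$
E=\sum_j\Theta(w-\Gamma_j(y))\,E+E_{\rm far}.
$$

We have $\operatorname{Re}\Phi\ge c$ on a fixed complex neighbourhood of the support of $E_{\rm far}$. Hence $b^{m/2}E_{\rm far}$ is mild in $(y,w)$.

Take $c_0$ so small that every point with $b\Phi\le c_0$ satisfies $|w-\Gamma_j(y)|_\infty\le r$ for some $j$. Fix such a point and note that $|\xi|\le C$ there. We claim that $F^b$ is mild at this point as a function of $(y,\xi)$.

The components belonging to $y$ are conditional distribution functions of $b^{m/2}\int E\,dw$. This function is bounded below, and it is mild by (2) and the splitting. So these components are mild.

The component belonging to $w_i$ is the quotient of

$$
b^{(m-i+1)/2}\int_0^{w_i}\!\!\int E(y,w_{<i},t,w_{>i})\,dw_{>i}\,dt
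$$

and the same integral with upper limit $1$. Numerator and denominator each have three kinds of contributions.

- The contribution of $E_{\rm far}$ is mild in $(y,w)$, and hence in $(y,\xi)$.
- The contribution of tube $j$ is an integral of $\Theta(\xi/\sqrt b)E_j$ over a half-space or a full space of $\xi$-variables. It is mild by (2).
- Any other tube contributes nothing near our point if $i>1$. If $i=1$, it contributes either nothing or its full integral over $w$, which is a mild function of $y$.

The denominator is at least $c$, because $E_j\ge c$ on a box of fixed size about $\xi$. This proves the claim.

In the coordinates $(y,\xi)$, the Jacobian determinant of $F^b$ is $b^{-m/2}e^{-b\Phi}/z(b)\ge c$. By Lemma 1, the inverse map is mild, and so is $b\Phi=\xi^\top\mathsf A_j\xi$ as a function of the reference variable. ∎

### 4.2 DIRT error

**Theorem 2 (Tempering).** Let Assumption 2 hold. There is $C$ such that the following is true for all $\beta\ge1$ and $\epsilon\in(0,1)$ with $B=\beta/\epsilon\ge C$. Put $\rho=\beta^{1/(L+1)}$, and suppose that $L=0$ or $\rho\ge\log^2B$. Take the bridging densities $\pi_k=\exp(-\rho^{k+1}\Phi)$. If

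$$
n\ge\beta^{1/(2L+2)}\log^CB\qquad\text{and}\qquad\tau\le B^{-C},
$$

then every $(n,\tau)$-accurate DIRT, with either ratio approach, satisfies $D_{\rm H}(f_L,\hat f_L)\le\epsilon$.

*Proof.* For $k\ge1$, let $h$ be the function of Lemma 4 with $b=\rho^k$. Then

$$
q_k^\star=(z_{k-1}/z_k)^{1/2}\,e^{-ah},\qquad a=(\rho-1)/2,\qquad z_{k-1}/z_k\le C\rho^{m/2}.
$$

Define $\tilde h=h+(c_0-h)\,\kappa(2h/c_0-1)$. This function is mild where $h\le c_0$ and locally constant elsewhere, so it is mild on the cube, with values in $[0,c_0]$. Wherever $\tilde h\ne h$, both are at least $c_0/2$. Therefore

$$
|e^{-ah}-e^{-a\tilde h}|\le e^{-c\rho}\le e^{-c\Lambda^2}.
$$

For $k=0$, the same formula for $q_0^\star$ holds with $\tilde h=h=\Phi$, $a=\rho/2$ and $z_{-1}=1$.

Lemma 2 gives a polynomial $\bar h$ of degree at most $\Lambda^C$ with $\tilde h\le\bar h\le\tilde h+2e^{-\Lambda^2}$. Its values lie in a fixed interval $[0,C]$, and $|e^{-a\tilde h}-e^{-a\bar h}|\le\rho e^{-\Lambda^2}$.

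We now use the known fact that an exponential can be approximated with degree proportional to the square root of its rate [17]. The function $e^{-at}$ is bounded by a constant on the Bernstein ellipse of $[0,C]$ with parameter $\exp(\rho^{-1/2})$. Its Chebyshev truncation of degree $\lceil\sqrt\rho\,\Lambda^2\rceil$ thus has error at most $C\sqrt\rho\,e^{-\Lambda^2}$. Composing this truncation with $\bar h$ and multiplying by $(z_{k-1}/z_k)^{1/2}$, we obtain a polynomial $p_k$ with

$$
\deg p_k\le\sqrt\rho\,\Lambda^C,\qquad\|p_k-q_k^\star\|_\infty\le B^Ce^{-c\Lambda^2}.
$$

For $k\ge1$ we have $\Lambda\le\sqrt\rho$, so Markov's inequality allows $12KM_k\le\rho^C$ in Theorem 1. The products in (1) are then at most $\beta^C$, and

$$
D_{\rm H}(f_L,\hat f_L)\le B^C\big(e^{-c\log^2B}+\tau\big).
$$

This is at most $1/B\le\epsilon$ when $B$ is large and $\tau$ is below a suitable negative power of $B$. ∎

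**Remark 2.** The choice $L+1=\max\big(1,\lfloor\log\beta/(2\log\log B)\rfloor\big)$ gives $\rho\le\log^4B$. The degrees and ranks are then polylogarithmic in $\beta/\epsilon$. By Remark 1, so is the number of evaluations of $\Phi$. This establishes the scaling observed in [7], although with a temperature ratio $\rho\ge\log^2B$ in place of the constant ratios used there. The large ratio confines each bridging density to the core of the previous one, away from the tails and from the gaps between modes.

### 4.3 Lower bounds

A squared polynomial can reach a density of order $n^2$ near the end of an interval. We show that a composition cannot exploit this: in the logit coordinate, each layer magnifies by little more than $n$.

**Lemma 5.** Let $U$ be an increasing polynomial of degree at most $N$ that maps $[0,1]$ onto itself. If $\min(U(u),1-U(u))\ge2^{-s}$ for an integer $s\ge1$, then

$$
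u(1-u)\,U'(u)\le4Ns^2\,U(u)(1-U(u)).
$$

*Proof.* By symmetry, assume $U(u)\le1/2$. Put $W(\theta)=U((1-\cos\theta)/2)$, and let $\theta_0\in(0,\pi)$ correspond to $u$. Bernstein's inequality gives $|W^{(j)}|\le N^j$.

Let $h=\min(\theta_0,1/N)$. On $[\theta_0-h,\theta_0]$ we have $0\le W\le U(u)$. On the same interval, the Taylor polynomial of order $s$ at $\theta_0$ differs from $W$ by at most $1/(s+1)!\le U(u)$. Markov's inequality for this polynomial yields $W'(\theta_0)\le4s^2U(u)/h$. Since $\sin\theta_0\le Nh$,

$$
u(1-u)U'(u)=\tfrac12\sin\theta_0\,W'(\theta_0)\le2Ns^2U(u).
$$

The claim follows from $1-U(u)\ge1/2$. ∎

**Theorem 3 (Optimality).** Let Assumption 2 hold, let $f\propto e^{-\beta\Phi}$, and let $\beta\ge C$. Consider any composition of $L+1$ SIRTs with $g_k\in\mathbb P_n$ and $\gamma_k>0$. If $D_{\rm H}(f,\hat f_L)\le1/4$, then

$$
n\ge c\,\beta^{1/(2L+2)}/\log^2\beta .
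$$

*Proof.* We may assume $n\le\beta^{1/(2L+2)}$. Let $A$ be the set on which $x_d$ is within $R\beta^{-1/2}$ of the last component of some $\Gamma_j(y)$. Since $\Phi\ge c\min_j|w-\Gamma_j(y)|^2$ and $z(\beta)\ge c\beta^{-m/2}$, a large constant $R$ gives $\int_Af\ge0.9$. As $D_{\rm TV}\le\sqrt2/4$, it follows that $\int_A\hat f_L\ge1/2$. For large $\beta$, we also have $x_d(1-x_d)\ge c$ on $A$.

Fix $x_{<d}$. The conditional distribution function of $x_d$ under $\hat f_L$ is $U_L\circ\dots\circ U_0$, where $U_k$ is a conditional distribution function of $\gamma_k+g_k^2$. Each $U_k$ is a polynomial of degree less than $2n$, and $U_k'\le n^2$.

Put $u_0=x_d$ and $u_{k+1}=U_k(u_k)$. Under $\hat f_L$, the variable $u_{L+1}$ is uniform. Hence the set

$$
A'=A\cap\{1/8\le u_{L+1}\le7/8\}
$$

has probability at least $1/4$. On $A'$, the bound $U_k'\le n^2$ gives

$$
\min(u_{k+1},1-u_{k+1})\ge n^{-2L}/8\ge1/(8\beta)\qquad(0\le k\le L).
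$$

We can therefore apply Lemma 5 to every layer with $s=\lceil\log_2(8\beta)\rceil$. The product telescopes, and the conditional density on $A'$ satisfies

$$
\prod_{k=0}^LU_k'(u_k)\le(8ns^2)^{L+1}\,\frac{u_{L+1}(1-u_{L+1})}{u_0(1-u_0)}\le C(8ns^2)^{L+1}.
$$

Each section of $A$ in the direction $x_d$ has length at most $C\beta^{-1/2}$. Thus $1/4\le C\beta^{-1/2}(8ns^2)^{L+1}$, which is the claim. ∎

For a single layer, no choice of basis avoids a power of $\beta$ in the ranks.

**Proposition 1.** Let $d=2m$ and $\Phi=\sum_{i=1}^m(w_i-y_i/2-1/4)^2$. If a SIRT with arbitrary basis functions and ranks at most $r$ has Hellinger error at most $1/4$, then $r+1\ge c\beta^{d/4}$.

*Proof.* Write $\hat f=\gamma+g^2$ and $g=\sum_{\alpha\le r}a_\alpha(y)b_\alpha(w)$ with orthonormal $b_\alpha$. Then

$$
\hat f\le(\gamma+|a(y)|^2)(1+|b(w)|^2),
$$

and the two factors have integrals $1$ and at most $r+1$. The integrals of $\sqrt f$ over $y$ alone and over $w$ alone are at most $C\beta^{-m/4}$. By the Schur test, this also bounds the operator norm of the kernel $\sqrt f$. Hence

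$$
15/16\le\int(f\hat f)^{1/2}\le C\beta^{-m/4}\sqrt{r+1}.\qquad∎
$$

## 5 DIRT for general analytic potentials

The proof of Lemma 4 breaks down when the set of minimisers folds, crosses itself or is degenerate. For such targets we design other bridging densities. In this section, constants depend only on $d$ and on the radius $r_0$ below.

**Assumption 3.** The target is $\pi=e^{-V}$, where $V$ is real on the cube. It extends holomorphically to the complex neighbourhood of radius $r_0$ of the cube, and $|V|\le\beta$ there, with $\beta\ge1$.

### 5.1 Change of coordinates

A *mild chart* is a triangular map $S$ of the cube onto itself of the form

$$
S_i(u)=\int_0^{u_i}e^{\phi_i(u_{<i},t)}\,dt,\qquad\int_0^1e^{\phi_i(u_{<i},t)}\,dt=1,
$$

in which each $\phi_i$ is mild on the cube. Since $\phi_i$ is $\Lambda^C$-Lipschitz, the normalisation forces $e^{\phi_i}\le\Lambda^C$. So $S$ is itself mild. Its Jacobian determinant may, however, be as small as $\exp(-\Lambda^C)$.

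**Proposition 2.** Let $Q$ be a real polynomial with $\deg Q\le\Lambda^a$ and $\big|\log\|Q\|_\infty\big|\le\Lambda^a$. Let $\exp(-\Lambda^a)\le\delta\le1$. There are a mild chart $S$ and a mild function $\chi:[0,1]^d\to[0,1]$ such that

$$
\operatorname{vol}S(\{\chi<1\})\le\delta\qquad\text{and}\qquad\log|Q\circ S|\ \text{ is mild on }\{\chi>0\}.
$$

The exponents depend only on $a$ and $d$.

*Proof.* See the Appendix. ∎

To divide this chart into layers, we need to invert Rosenblatt transports only where the density is not small.

**Lemma 6.** Let $\omega$ be positive and mild on the cube, and let $\Psi$ be the Rosenblatt transport of $\omega/\int\omega$. If $\omega(u)\ge\Lambda^{-C}$, then $\Psi^{-1}$ is mild at $\Psi(u)$.

*Proof.* Since $\omega$ is $\Lambda^C$-Lipschitz, it is at least $\omega(u)/2$ on the part of the cube within distance $\Lambda^{-C'}$ of $u$. All its marginals are therefore at least $\Lambda^{-C''}$ at $u$, and they are mild. Hence $\Psi$ is mild at $u$. Finally, $\det\nabla\Psi(u)=\omega(u)/\int\omega\ge\Lambda^{-C''}$, so part 4 of Lemma 1 applies. ∎

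### 5.2 Bridging densities and DIRT error

**Theorem 4 (General analytic potentials).** There is $C=C(d,r_0)$ with the following property. Let Assumption 3 hold, let $\epsilon\in(0,1)$, and suppose that $B=\beta/\epsilon\ge C$. For every $\Lambda\in[\log B,B]$, there are bridging densities $\pi_0,\dots,\pi_L=\pi$ with

$$
L\le C\,\frac{\log B}{\log\Lambda}
$$

such that every $(n,\tau)$-accurate DIRT with $n\ge\Lambda^C$ and $\tau\le B^{-C}$ satisfies $D_{\rm H}(f_L,\hat f_L)\le\epsilon$. This holds for either ratio approach.

*Proof.* Subtract a constant so that $\min V=0$. Since $V$ is $C\beta$-Lipschitz,

$$
z=\int e^{-V}\ge c\beta^{-d}\ge B^{-d-1}.
$$

Put $A=d+5$. Chebyshev truncation in each variable gives a polynomial $P$ of degree at most $C\log B$ with $V\le P\le V+B^{-A}$. Apply Proposition 2 to $Q=1+P$ with $\delta=B^{-A}$. The function $\phi=\log\det\nabla S$ is mild, and $0\le\max\phi\le C\log\Lambda$.

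*The bridging densities.* We use the following smooth version of $\min(t,0)$:

$$
\psi(t)=-\int_t^\infty\big(1-\kappa(t'+1)\big)\,dt'.
$$

It vanishes for $t\ge0$ and equals $t+c_1$ for $t\le-1$, where $c_1\in[0,1]$. Also $0\le\psi'\le1$ and $\psi(t)\ge\min(t,0)$. Let

$$
t_k=-1-\max\phi+(k+1)\log\Lambda,
$$

and let $L$ be the least integer with $t_{L-1}\ge A\log B$. Then $1\le L\le C\log B/\log\Lambda$. For $-1\le k<L$, define

$$
\omega_k=\exp\big(\psi(\phi+t_k)\big),\qquad\pi_k=(\omega_ke^{-\phi})\circ S^{-1}.
$$

Thus $\pi_k$ is the pushforward of the uniform density under $S$, smoothly capped at height $e^{t_k}$. The function $\pi_{-1}$ is the constant $e^{t_{-1}+c_1}\ge\Lambda^{-C}$, which agrees with Section 2.2 up to scaling.

Each $\omega_k$ is mild and at most $1$, and $z_k=\int\omega_k$. Let $\Psi_k$ be the Rosenblatt transport of $\omega_k/z_k$. By uniqueness, $F_k=\Psi_k\circ S^{-1}$.

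*The layers $0\le k<L$.* We have

$$
q_k^\star=\Big(\frac{z_{k-1}}{z_k}\,\frac{\omega_k}{\omega_{k-1}}\Big)^{1/2}\circ\Psi_{k-1}^{-1}.
$$

The ratio $\omega_k/\omega_{k-1}$ is mild and takes values in $[1,\Lambda]$. In particular, $z_{k-1}/z_k\le1$. Consider a point $u$ of the cube.

- If $\phi(u)+t_k<-1$, the ratio equals $\Lambda$ near $u$. So $q_k^\star$ is constant near $\Psi_{k-1}(u)$.
- Otherwise $\omega_{k-1}(u)\ge1/(e\Lambda)$. By Lemma 6, $q_k^\star$ is mild at $\Psi_{k-1}(u)$.

Hence $q_k^\star$ is mild on the whole cube. Lemma 2 and Markov's inequality give $p_k$ of degree at most $\Lambda^C$, with $\delta_k\le e^{-\Lambda^2}$ and $M_k\le\Lambda^C$.

*The last layer.* Set

$$
\tilde\chi=\kappa(4\chi-3)\,\kappa(\phi+t_{L-1}),\qquad G=\tilde\chi\,e^{\phi/2}\,e^{-(P\circ S)/2}.
$$

The function $\ell=\log(1+P\circ S)$ is mild on $\{\chi>0\}$, which contains the support of $\tilde\chi$. The map $\ell\mapsto\exp(-(e^\ell-1)/2)$ is holomorphic and bounded on the strip $|\operatorname{Im}\ell|<1$, so it is mild on $\mathbb R$. Therefore $G$ is mild on the cube.

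On the support of $G$ we have $\omega_{L-1}=1$. By Lemma 6, $G\circ\Psi_{L-1}^{-1}$ is mild on the cube. Let $\tilde q=(z_{L-1}/z)^{1/2}\,G\circ\Psi_{L-1}^{-1}$. A change of variables gives

$$
\|\tilde q-q_L^\star\|^2=\frac1z\int\big(\tilde\chi\,e^{-(P\circ S)/2}-e^{-(V\circ S)/2}\big)^2e^\phi\,du\le\frac1z\Big(B^{-2A}+\operatorname{vol}S(\{\tilde\chi<1\})\Big).
$$

The image of $\{\chi<1\}$ has volume at most $B^{-A}$. The image of $\{\phi+t_{L-1}<1\}$ has volume at most $e^{1-t_{L-1}}\le eB^{-A}$. It follows that

$$
\|\tilde q-q_L^\star\|^2\le5B^{-A}/z\le5B^{-4}.
$$

Applying Lemma 2 to $G\circ\Psi_{L-1}^{-1}$, we obtain $p_L$ of degree at most $\Lambda^C$ with

$$
\delta_L\le\sqrt5\,B^{-2}+B^Ce^{-\Lambda^2}.
$$

Since $f_L\le1/z$ and $f_{L-1}\ge\pi_{-1}\ge\Lambda^{-C}$, we may take $M_L\le B^C$.

*The total error.* The products in (1) are at most $\Lambda^{CL}B^C\le B^{C'}$, and the term containing $\delta_L$ is not amplified. Theorem 1 yields

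$$
D_{\rm H}(f_L,\hat f_L)\le\sqrt{10}\,B^{-2}\log B+B^C\big(e^{-\Lambda^2}+\tau\big).
$$

This is at most $1/B\le\epsilon$ when $B$ is large and $\tau$ is below a suitable negative power of $B$. ∎

**Remark 3.** The choice $\Lambda=B^{1/\ell}$, for fixed $\ell$, gives $O(\ell)$ layers of degree $B^{C/\ell}$. The choice $\Lambda=\log B$ gives polylogarithmic degrees and ranks with $O(\log B/\log\log B)$ layers. In every case $(L+1)\log n\le C\log B$ suffices.

Conversely, the targets of Theorem 3 satisfy Assumption 3 after a constant rescaling of $\beta$. For them, $(L+1)\log n\ge c\log\beta$ is necessary whenever $n\ge\log\beta$. The trade-off between depth and degree is therefore of optimal order for $1/\beta\le\epsilon\le1/4$.

The intermediate densities depend on $V$ only through the polynomial $P$. They are more involved than tempered densities, and we do not bound the cost of evaluating them.

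## 6 Debiasing

The $\chi^2$ bound of [7] involves moments of the importance weights. A defensive mixture [13] turns our estimates into a bound that is free of such unknown quantities.

**Corollary 1.** Let $\eta\in(0,1)$, and apply Theorem 2 or Theorem 4 with $\epsilon=c\eta^2\beta^{-d}$. Then $\tilde f=(\hat f_L+\eta)/(1+\eta)$ satisfies $D_{\chi^2}(f_L\|\tilde f)\le2\eta$. Consequently, $N$ importance samples from $\tilde f$ have an effective sample size of at least $N/(1+2\eta)$.

*Proof.* Writing $f_L^2=f_L\hat f_L+f_L(f_L-\hat f_L)$, we get

$$
1+D_{\chi^2}(f_L\|\tilde f)=(1+\eta)\int\frac{f_L^2}{\hat f_L+\eta}\le(1+\eta)\Big(1+\frac{2\|f_L\|_\infty D_{\rm TV}(f_L,\hat f_L)}{\eta}\Big).
$$

Now use $\|f_L\|_\infty\le C\beta^d$ and $D_{\rm TV}\le\sqrt2\,\epsilon$. The effective sample size equals $N/(1+D_{\chi^2})$ by [7]. ∎

With this choice $\log B=O(\log(\beta/\eta))$, so the sizes above keep their form.

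## 7 Conclusion

We have replaced the hypothesis on the layer errors in the DIRT theorems of [7] by explicit conditions on depth and degree. For non-degenerate graphs, $L+1$ tempered layers reduce the required degree from $\beta^{1/2}$ to $\beta^{1/(2L+2)}$, up to logarithmic factors, and no other composition of polynomial SIRTs does better. For arbitrary analytic potentials, suitable bridging densities make the size of the transport polylogarithmic in both concentration and accuracy.

Three questions remain open. The first is whether tempering alone suffices near folds and singularities. The second is whether the exponent $1/(2L+2)$ is attainable under Assumption 3. The third is to find structural conditions on the potential under which the rank bound $n^{\lfloor d/2\rfloor}$ can be replaced by one that is polynomial in $d$.

## Appendix: proof of Proposition 2

We argue by induction on $d$. For $d=0$, the polynomial is a constant and we take $\chi=1$. For $d\ge1$, write $x=(y,t)$ and $u=(v,u_d)$, where $y$ and $v$ have $d-1$ coordinates.

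**Step 1: eliminating the last variable.** Let $N=\deg Q+1$. The inequality of Brudnyi and Ganzburg [3] states that a real polynomial of degree at most $N$ satisfies

$$
\|Q\|_\infty\le(4d/\operatorname{vol}E)^N\sup_E|Q|
$$

for every subset $E$ of the unit cube with positive volume. With $\sigma=\|Q\|_\infty(\delta/8d)^N$, it follows that

$$
\operatorname{vol}\{|Q|\le\sigma\}\le\delta/2,\qquad|\log\sigma|\le\Lambda^C.
$$

Put $\eta=\sigma^2/20$ and

$$
W(y,t)=Q(y,t)^2+\eta\,(t^{2N}+\lambda),\qquad\lambda\in[1,2].
$$

As a polynomial in $t$, $W$ has degree $2N$ and leading coefficient $\eta$. For real arguments, $W\ge\eta$. Let $\zeta_1,\dots,\zeta_{2N}$ be its roots, and let $\Delta(y)=\prod_{j<l}(\zeta_j-\zeta_l)^2$.

The value $\Delta(0)$ is a polynomial in $\lambda$ of degree $2N-1$, with leading coefficient $\pm(2N)^{2N}$. By Chebyshev's lower bound for monic polynomials, we can choose $\lambda$ so that $|\Delta(0)|\ge4^{-2N}$. Define the real polynomial

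$$
Q'(y)=\Delta(y)\,W(y,0)\,W(y,1)=\eta^2\prod_{j<l}(\zeta_j-\zeta_l)^2\prod_j\zeta_j(1-\zeta_j). \tag{3}
$$

The coefficients of $Q$ are at most $e^{\Lambda^C}$, by Markov's inequality. By Cauchy's bound, so are the roots $\zeta_j$ for complex $y$ with $|y|_\infty\le2$. Thus $\deg Q'\le\Lambda^C$, $|Q'|\le e^{\Lambda^C}$ on that polydisc, and $|Q'(0)|\ge e^{-\Lambda^C}$. The induction hypothesis, applied to $Q'$ with $\delta/2$, gives a chart $S'$ and a function $\chi'$.

**Step 2: the roots in the new coordinates.** Fix $v_0$ with $\chi'(v_0)>0$. The roots of $W(S'(v),\cdot)$ are simple at $v_0$, so they are smooth functions of $v$ nearby. We claim that each of the factors $\omega=\zeta_j$, $1-\zeta_j$ and $\zeta_j-\zeta_l$ with $j\ne l$ satisfies

$$
\big|\log|\omega(v_0)|\big|\le\Lambda^C,\qquad\omega/\omega(v_0)\ \text{ is mild at }v_0. \tag{4}
$$

Let $\tilde S$ be the Taylor polynomial of $S'$ of order $s\ge\Lambda$ at $v_0$. On a polydisc of radius $s^{-C}$ about $v_0$, we have $|\tilde S|_\infty\le2$. There, the function

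$$
G=\frac{Q'\circ\tilde S}{Q'(S'(v_0))}
$$

is holomorphic and bounded by $e^{\Lambda^C}$, with an exponent independent of $s$.

Its Taylor polynomial $G_s$ of order $s$ is that of $e^{\ell-\ell(v_0)}$, where $\ell=\log|Q'\circ S'|$ is mild. After increasing the exponent in the radius, we thus have $|G_s-1|\le1/4$ on the polydisc. The Schwarz lemma gives

$$
|G-G_s|\le2^{-s}(e^{\Lambda^C}+2)
$$

on the polydisc of half the radius. This is at most $1/4$ once $s\ge\Lambda^{C'}$, and then $|G|\ge1/2$ on this smaller polydisc.

The roots of $W(\tilde S(v),\cdot)$ are consequently simple and holomorphic there. They have the same Taylor polynomials of order $s$ as the $\zeta_j$. The product (3) has at most $\Lambda^C$ factors, each at most $e^{\Lambda^C}$, and its modulus is at least $e^{-\Lambda^C}$. Hence every factor satisfies $\big|\log|\omega|\big|\le\Lambda^C$ throughout the polydisc. The Borel–Carathéodory inequality bounds $\log(\omega/\omega(v_0))$ by $\Lambda^C$ after halving the radius once more. Parts 1 and 3 of Lemma 1 now give (4).

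**Step 3: the last component.** For real $v$, the roots are non-real and come in conjugate pairs. Number those in the upper half-plane as $\zeta_j=a_j+ib_j$, $j=1,\dots,N$. Define

$$
R(v,t)=1+\sum_{j=1}^N\frac1{|t-\zeta_j|},\qquad H(v,t)=t+\sum_{j=1}^N\operatorname{arsinh}\frac{t-a_j}{b_j}.
$$

These functions do not depend on the numbering, so they are smooth on $\{\chi'>0\}\times\mathbb R$. They satisfy $\partial_tH=R$. Put

$$
Z(v)=H(v,1)-H(v,0)\ge1,\qquad U(v,t)=\frac{H(v,t)-H(v,0)}{Z(v)},
$$

and let $t=Y(v,u_d)$ be the inverse of $U(v,\cdot)$ on $[0,1]$. We claim that

$$
\log\partial_{u_d}Y\quad\text{and}\quad\log W(S',Y)\quad\text{are mild on }\{\chi'>0\}\times[0,1]. \tag{5}
$$

Fix a point $(v_0,t_0)$ of this set. Let $h_j=|t_0-\zeta_j(v_0)|$ and $h=\min(1,h_1,\dots,h_N)$. Since $b_j\le h_j\le1+|\zeta_j|$ at $v_0$, (4) gives $|\log h_j|\le\Lambda^C$. Introduce a local coordinate $\xi$ by

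$$
t=o(v)+h\xi,
$$

where $o=a_l$ if $h=h_l$ for some $l$, and $o=0$ otherwise. Then $|\xi|\le1$ at the base point. We distinguish the two cases.

- If $o=a_l$, then $o-\zeta_j=\frac12(\zeta_l-\zeta_j)+\frac12(\bar\zeta_l-\zeta_j)$. Each difference either vanishes identically or is a factor in (4) of modulus at most $h_l+h_j\le2h_j$ at $v_0$. Moreover $|\zeta_l(v_0)|\le2$, so $o$ is mild.
- If $o=0$, then $h_j>1$ for all $j$, and $|\zeta_j(v_0)|\le2h_j$.

In both cases, $t$ and all $(t-\zeta_j)/h_j$ are mild in $(v,\xi)$ at the base point, where the latter have modulus one. So $\log|t-\zeta_j|$ is mild, and hence so is

$$
\log W=\log\eta+2\sum_{j=1}^N\log|t-\zeta_j|.
$$

Next, we write

$$
\operatorname{arsinh}\frac{t-a_j}{b_j}=\pm\Big(\log\big(|t-\zeta_j|\pm(t-a_j)\big)-\log b_j\Big),
$$

with the sign of $t_0-a_j(v_0)$. The first argument lies in $[h_j,2h_j]$ at the base point, and $2ib_j$ is a factor in (4). Thus $H$ is mild in $(v,\xi)$. The same formula with $t\equiv0$ or $t\equiv1$, together with (4), shows that $H(v,0)$ and $H(v,1)$ are mild. It follows that $\log Z$ and $U$ are mild.

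Finally, $hR$ is mild and at least $1$ at the base point. Therefore $\log R$ is mild and $\partial_\xi U=hR/Z\ge\Lambda^{-C}$. By part 4 of Lemma 1, $\xi$ is a mild function of $(v,u_d)$. Since $\log\partial_{u_d}Y=\log Z-\log R$, this proves (5).

**Step 4: gluing.** Let $\varphi=\kappa(4\chi'-1)\log\partial_{u_d}Y$, extended by zero. The cutoff is supported in $\{\chi'\ge1/4\}$, so $\varphi$ is mild on the cube. Set

$$
\phi_d=\varphi-\log\int_0^1e^{\varphi(v,t)}\,dt.
$$

To see that $\phi_d$ is mild, fix $v_0$ and subtract the constant $\max_t\varphi(v_0,t)$ from $\varphi$. The integral is then mild at $v_0$. It is also at least $\Lambda^{-C}$ there, because $\varphi$ is $\Lambda^C$-Lipschitz. Its logarithm is therefore mild.

We obtain a mild chart $S=(S',S_d)$, with $S_d=Y$ wherever $\chi'\ge1/2$. Define

$$
\chi=\kappa(4\chi'-3)\;\kappa\Big(1+\log\frac{W\circ S}{\sigma^2}\Big),
$$

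which is mild by (5). Since $W\ge Q^2$, we have $\chi=1$ wherever $\chi'=1$ and $|Q\circ S|\ge\sigma$. Hence $\operatorname{vol}S(\{\chi<1\})\le\delta/2+\delta/2$.

On $\{\chi>0\}$ we have $W\circ S>\sigma^2/e$. There, the function

$$
\frac{\eta\,(S_d^{2N}+\lambda)}{W\circ S}
$$

is mild and at most $3e/20<1/2$. Consequently,

$$
2\log|Q\circ S|=\log(W\circ S)+\log\Big(1-\frac{\eta\,(S_d^{2N}+\lambda)}{W\circ S}\Big)
$$

is mild on $\{\chi>0\}$. This completes the induction. ∎

## References

1. Binyamini, G., Novikov, D.: Complex cellular structures. Ann. of Math. 190 (2019)
2. Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer (1995)
3. Brudnyi, Yu.A., Ganzburg, M.I.: On an extremal problem for polynomials in $n$ variables. Math. USSR-Izv. 7 (1973)
4. Cluckers, R., Friedland, O., Yomdin, Y.: Doubling coverings via resolution of singularities and preparation. arXiv:1903.04281
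5. Cohen, A., Davenport, M.A., Leviatan, D.: On the stability and accuracy of least squares approximations. Found. Comput. Math. 13 (2013)
6. Collins, G.E.: Quantifier elimination for real closed fields by cylindrical algebraic decomposition. Lecture Notes in Comput. Sci. 33 (1975)
7. Cui, T., Dolgov, S.: Deep composition of tensor-trains using squared inverse Rosenblatt transports. Found. Comput. Math. 22, 1863–1922 (2022). arXiv:2007.06968
8. Cui, T., Dolgov, S., Scheichl, R.: Deep importance sampling using tensor trains with application to a priori and a posteriori rare events. arXiv:2209.01941
9. Cui, T., Dolgov, S., Zahm, O.: Scalable conditional deep inverse Rosenblatt transports using tensor trains and gradient-based dimension reduction. J. Comput. Phys. 485, 112103 (2023)
10. Cui, T., Dolgov, S., Zahm, O.: Self-reinforced polynomial approximation methods for concentrated probability densities. arXiv:2303.02554
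11. Dolgov, S., Anaya-Izquierdo, K., Fox, C., Scheichl, R.: Approximation and sampling of multivariate probability distributions in the tensor train decomposition. Stat. Comput. 30, 603–625 (2020)
12. Eigel, M., Miranda, C., Nouy, A., Sommer, D.: Approximation and learning with compositional tensor trains. arXiv:2512.18059
13. Hesterberg, T.: Weighted average importance sampling and defensive mixture distributions. Technometrics 37 (1995)
14. Johnston, P.R., Elliott, D.: A sinh transformation for evaluating nearly singular boundary element integrals. Int. J. Numer. Methods Eng. 62 (2005)
15. Pila, J.: Mild parameterization and the rational points of a Pfaff curve. Comment. Math. Univ. St. Pauli 55 (2006)
16. Rohrbach, P.B., Dolgov, S., Grasedyck, L., Scheichl, R.: Rank bounds for approximating Gaussian densities in the tensor-train format. arXiv:2001.08187
17. Sachdeva, S., Vishnoi, N.K.: Faster algorithms via approximation theory. Found. Trends Theor. Comput. Sci. 9 (2014)
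18. Schillings, C., Sprungk, B., Wacker, P.: On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems. Numer. Math. 145 (2020)
19. Trefethen, L.N.: Approximation Theory and Approximation Practice. SIAM (2019)
20. Westermann, J., Zech, J.: Measure transport via polynomial density surrogates. arXiv:2311.04172
21. Yomdin, Y.: Smooth parametrizations in dynamics, analysis, Diophantine and computational geometry. arXiv:1406.1719
22. Zanger, B., Zahm, O., Cui, T., Schreiber, M.: Sequential transport maps using SoS density estimation and $\alpha$-divergences. arXiv:2402.17943
23. Zech, J., Marzouk, Y.: Sparse approximation of triangular transports. Part I: the finite dimensional case. arXiv:2006.06994
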